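\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\textbf{Supermarket Models of GI/M/1 Type: Unique Fixed Point and Approximately Universal Dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2011 Q.-L. Li raised four issues for Markovian supermarket models: existence, uniqueness, stability and computation. This paper takes them up for his model of GI/M/1 type, in which Poisson arrivals join the shortest of $d$ sampled queues and identical servers remove i.i.d.\ batches after i.i.d.\ phase-type service times. At every load below one, the mean-field equations have exactly one fixed point, and a monotone iteration computes it. Global stability, however, can fail in a strong sense. Take two choices, any load in $(0,1)$, any continuous vector field pointing into a ball of $\mathbb R^p$, and any tolerance. We construct a model, with large batches and many phases, in which a fixed readout of the fraction of idle servers satisfies the prescribed differential equation within the tolerance. This holds for all time and for an open set of initial states. With high probability, a suitably started system of $N$ servers does the same for a time exponential in $N$. Thus the unique fixed point can coexist with chaos or with any finite number of separate persistent regimes, and mixing can be exponentially slow.
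\end{abstract}

\section{Introduction}

This paper studies the long-run behavior of the supermarket model of GI/M/1 type. Each customer joins the shortest of $d$ sampled queues, and each server removes a batch of customers after a phase-type (PH) service time. Li \cite{Li} introduced the model within a general framework of Markovian supermarket models. He singled out existence, uniqueness, stability and effective algorithms as the open issues. For the fixed point of this model we show that three of them have positive answers. Global stability does not: already with two choices, the differential equations can imitate any finite-dimensional flow that points into a ball.

Randomized load balancing is usually evaluated by letting the number of servers tend to infinity and computing a fixed point of the limiting equations. For exponential service of single customers this is justified by the work of Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit}. Luczak and McDiarmid \cite{LM} proved that this system also mixes rapidly from initial states with short queues. The method needs the fixed point to attract all solutions, which is often the hardest step.

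Non-exponential service of single customers has been studied from several directions: asymptotic independence under a decreasing hazard rate by Bramson, Lu and Prabhakar \cite{BLP}; block-structured equations by Li and Lui \cite{LL}; hydrodynamic equations by Aghajani, Li and Ramanan \cite{ALR}; global attraction for a Coxian class containing the hyperexponential laws by Van Houdt \cite{VH}; and invariant states, including uniqueness for $d=2$, by Agarwal and Ramanan \cite{AR}. The last work determines the fixed point one level at a time, which is not possible when batches depart. For other mean-field queueing networks, failure to reach equilibrium was found by Rybko and Shlosman \cite{RS}, and synchronization by Rybko, Shlosman and Vladimirov \cite{RSV}. The idea of demonstrating complexity by realizing arbitrary vector fields comes from parabolic and delay equations; see Fiedler and Pol\'a\v cik \cite{FP}, Pol\'a\v cik and Rybakowski \cite{PR}, and \cite[Chapter 8]{HMO}.

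The paper makes two contributions. The first is existence, uniqueness and computation of the fixed point at every load below one, for all $d$, all PH laws and all batch laws with finite mean. The key observation is that the fixed point equations become monotone once we condition on the server being busy.

The second and main contribution is an approximate universality theorem for $d=2$ and any prescribed load in $(0,1)$. It holds for all time on an open set of initial states, and for exponentially long times in the finite system. The models have one customer class, identical servers and no delayed information. Their batches are large and nearly constant in size, and their service times are nearly constant, so each server acts as a clock. Under two choices, the number of customers collected during a service measures how the other clocks are distributed. The batch law converts this number into a probability of becoming idle, and an idle period delays the clock. Rare long services reset it. The outcome is a scalar equation whose nonlinearity we choose through the batch law and whose convolution kernel we choose through the service law.

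Section 2 describes the model and states the results. Section 3 treats the fixed point. Section 4 embeds a given vector field in a finite system of Fourier modes, and Section 5 builds a supermarket model that follows this system. Section 6 completes the proof and gives two examples.

\section{The Supermarket Model of GI/M/1 Type}

In this section, we set up the differential equations and state the results.

There are $N$ servers, and customers arrive as a Poisson process of rate $N\lambda>0$. A customer samples $d$ servers uniformly with replacement and joins a shortest sampled queue, with ties broken uniformly. A service lasts a PH time with irreducible representation $(\alpha,T)$ of order $m$. If it ends with $Q$ customers present, then $\min(B,Q)$ of them leave. Here $\Prb(B=l)=b_l$ for $l\ge1$, and $\bar b=\E B<\infty$. The next service begins at once if customers remain, and otherwise at the next arrival. All primitive random variables are independent.

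Put $T^0=-T\one$. Let $\zeta$ be the stationary vector of $T+T^0\alpha$, and let $\mu=\zeta T^0$, the reciprocal of the mean service time. The load is $\rho=\lambda/(\mu\bar b)$.

A state is a probability vector $u=(u_0,u_1,u_2,\ldots)$. The scalar $u_0$ is the fraction of idle servers, and the row vector $u_k$ lists by phase the fraction with exactly $k$ customers. The set $\mathcal P$ of states carries the $\ell^1$ norm $\|\cdot\|$, and $u^N(t)$ denotes the state of the $N$-server system. Let $s_0=1$ and $s_k=\sum_{l\ge k}u_l\one$. A server with $k$ customers receives arrivals at rate
\[
\lambda_k(u)=\lambda p_d(s_k,s_{k+1}),\qquad p_d(x,y)=\sum_{j=0}^{d-1}x^jy^{d-1-j}.
\]
The mean-field equations are
\begin{align}
u_0'&=-\lambda_0u_0+\sum_{l\ge1}\Prb(B\ge l)\,u_lT^0,\label{mf0}\\
u_k'&=\lambda_{k-1}u_{k-1}-\lambda_ku_k+u_kT+\sum_{l\ge1}b_lu_{k+l}T^0\alpha,\qquad k\ge1,\label{mfk}
\end{align}
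where $u_{k-1}$ is read as $u_0\alpha$ when $k=1$. They have the form $u'=u\mathsf Q(u)$, with a bounded generator $\mathsf Q(u)$ that is Lipschitz in $u$. So every initial state has a unique global solution in $\mathcal P$, and on bounded time intervals the solution is Lipschitz in the initial state. A \emph{fixed point} is a constant solution in $\mathcal P$.

\begin{Rem}
In \cite{Li} the arrival term is written with entrywise powers of phase vectors. Since customers compare queue lengths regardless of phase, the phases must be summed before taking powers when $m>1$. We use this later form of the arrival term \cite{LL,VH}.
\end{Rem}

\begin{Thm}\label{T1}
For $d\ge1$ and $\rho<1$, equations \eqref{mf0}--\eqref{mfk} have exactly one fixed point $\pi\in\mathcal P$. The algorithm of Section 3 converges to $\pi$ and brackets the busy fraction $1-\pi_0$ at every stage.
\end{Thm}

We observe the dynamics through the fraction of idle servers alone. Write
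\[
\hat u_l(t)=\int_0^1u_0(t+s)e^{-2\pi ils}\,ds .
\]
A \emph{readout} is a curve of the form
\begin{equation}\label{read}
X(\tau)=\frac1{\tau_0}\int_\tau^{\tau+\tau_0}\Pi_0\big((\hat u_l(s/h))_{l\in\M}\big)\,ds .
\end{equation}
Here $\M$ is a finite set of positive integers, $h\in(0,1)$ and $\tau_0>0$ are constants, and $\Pi_0$ is a polynomial map of real and imaginary parts with $\Pi_0(0)=0$. The curve $X$ is $C^1$, also when it is computed from $u^N_0$.

\begin{Thm}\label{T2}
Let $V:\mathbb R^p\to\mathbb R^p$ be continuous with $x\cdot V(x)<0$ for $|x|=2$. Let $\rho\in(0,1)$ and $\eta>0$. There is a model with $d=2$, load $\rho$ and bounded batch size, whose service time and batch size have coefficients of variation below $\eta$, with the following property. There are a readout $X$, a continuous map $\iota:\{|x_0|\le1\}\to\mathcal P$ and constants $r_0,c>0$ such that for every $|x_0|\le1$:

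(a) Every solution of \eqref{mf0}--\eqref{mfk} with $\|u(0)-\iota(x_0)\|<r_0$ satisfies
\begin{equation}\label{goal}
|X(0)-x_0|\le\eta,\qquad |X(\tau)|\le2,\qquad |X'(\tau)-V(X(\tau))|\le\eta
\end{equation}
for all $\tau\ge0$.

(b) For all large $N$ there are initial states of the $N$-server system with $\|u^N(0)-\iota(x_0)\|<r_0$ and no queue longer than $2\lambda$. From each such state, with probability at least $1-e^{-cN}$, the readout of $u^N_0$ satisfies \eqref{goal} for all $\tau\le e^{cN}$.
\end{Thm}

\begin{Cor}\label{C}
Fix $\rho\in(0,1)$ and consider models with $d=2$ and load $\rho$.

(i) For every $K$, some model has $K$ nonempty open sets of initial states whose forward orbits are at positive distance from each other and from $\pi$. For some $c>0$ and all large $N$, its $N$-server system has $K$ initial states, with queues at most $2\lambda$, from which the laws stay pairwise at total variation distance at least $1-2e^{-cN}$ up to time $e^{cN}$.

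(ii) Some model is chaotic in the following sense. For every infinite sequence of signs there is a solution for which one fixed coordinate of the readout, sampled at successive returns to a fixed section, has these signs and absolute value at least $1/100$. The return times have bounded gaps.
\end{Cor}

\begin{Rem}
Theorem \ref{T2} bounds the error in the differential equation; it does not assert a conjugacy of flows. It does not describe all initial states or identify the stationary law of the finite system. The construction needs large batches, so it says nothing about $B\equiv1$.
\end{Rem}

\section{The Fixed Point}

In this section, we prove Theorem \ref{T1} by removing the idle state. The notation introduced here is used only in this section.

Let $\mathcal S$ be the convex set of sequences of row vectors $\zeta=\sigma_1\ge\sigma_2\ge\cdots\ge0$, and write $\sigma_\infty=\lim_k\sigma_k$. For $0\le x\le\lambda$ and $k\ge2$, let
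\begin{gather*}
\mathcal F_k^x(\sigma)=x\,p_d(\sigma_{k-1}\one,\sigma_k\one)(\sigma_{k-1}-\sigma_k)+\sigma_kT+\sum_lb_l\sigma_{k+l}T^0\alpha,\\
H(\sigma)=\sum_lb_l\sum_{k=1}^{l}\sigma_kT^0,\qquad D(\sigma)=\sum_lb_l\sum_{k=2}^{l+1}\sigma_kT^0 .
\end{gather*}
Telescoping gives
\begin{equation}\label{tel}
\sum_{k\ge2}\mathcal F^x_k(\sigma)\one=x\big(1-(\sigma_\infty\one)^d\big)-D(\sigma)+\bar b\,\sigma_\infty T^0 .
\end{equation}

\begin{Lem}\label{busy}
For $0<x\le\lambda$, the system $\mathcal F^x(\sigma)=0$ has exactly one solution $\sigma(x)\in\mathcal S$ with $\sigma_\infty=0$. Its entries are nondecreasing and continuous in $x$, and $D(\sigma(x))=x$.
\end{Lem}

\begin{proof}
Put $\Gamma=\lambda d+\max_j|T_{jj}|$. Let $\mathcal T_x$ fix $\sigma_1$ and replace $\sigma_k$ by $\sigma_k+\mathcal F^x_k(\sigma)/\Gamma$ for $k\ge2$. This is one step, written in tail sums, of a uniformized chain in which a service takes level $k$ to $\max(k-B,1)$. Hence $\mathcal T_x$ maps $\mathcal S$ into itself. Its partial derivatives in $\sigma$ and in $x$ are nonnegative on $\mathcal S$. The iterates $\sigma^{(j)}$ of $(\zeta,0,0,\ldots)$ therefore increase to a solution $\sigma(x)$. This solution lies below every solution in $\mathcal S$ and is nondecreasing in $x$.

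Each iterate has finitely many nonzero terms and satisfies $\mathcal F^x(\sigma^{(j)})\ge0$. So \eqref{tel} gives $D(\sigma^{(j)})\le x$, and hence $D(\sigma(x))\le x$. Letting $k\to\infty$ in $\mathcal F_k^x=0$ shows that $\sigma_\infty(x)=s\zeta$ with $s\in[0,1]$. Now \eqref{tel} gives $\bar b\mu s\le xs^d$, and $x<\bar b\mu$ forces $s=0$. By \eqref{tel} again, every solution with $\sigma_\infty=0$ has $D=x$.

Let $\sigma'$ be such a solution, and put $\sigma=\sigma(x)$ and $\Delta=\sigma'-\sigma\ge0$. Since $D(\sigma')=D(\sigma)$, we have $\Delta_2T^0=0$.

Suppose that $\Delta_kT^0=0$ for some $k\ge2$. Whenever $\Delta_{k,j}=0$, the $j$th entry of $\mathcal F^x_k(\sigma')-\mathcal F^x_k(\sigma)=0$ is a sum of nonnegative terms that include $\Delta_{k,i}T_{ij}$ for $i\ne j$. Every phase leads to a phase $j$ with $T^0_j>0$, so $\Delta_k=0$. Summing the entries of the same equation gives
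\[
x\big[(\sigma'_{k-1}\one)^d-(\sigma_{k-1}\one)^d\big]+\sum_lb_l\Delta_{k+l}T^0=0 .
\]
Thus $\Delta_{k-1}=0$, and $\Delta_{k+l}T^0=0$ whenever $b_l>0$. Repeating the argument upward and downward gives $\Delta=0$.

Finally, if $x_j\to x>0$, every entrywise limit point of $\sigma(x_j)$ solves $\mathcal F^x=0$ and is dominated by $\sigma(\lambda)$. It therefore equals $\sigma(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\pi$ be a fixed point. Its busy fraction $\beta=1-\pi_0$ is positive by \eqref{mf0}. Put $\sigma_k=\beta^{-1}\sum_{l\ge k}\pi_l$ and $x=\lambda\beta^{d-1}$. Summing \eqref{mfk} over all levels and using \eqref{mf0} gives $\sigma_1=\zeta$. Summing over levels at least $k\ge2$ gives $\mathcal F_k^x(\sigma)=0$. So $\sigma=\sigma(x)$. Equation \eqref{mf0} reads $\lambda(1-\beta^d)=\beta(H-D)(\sigma)$, which by $D(\sigma)=x$ is
\begin{equation}\label{scalar}
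\beta\,H\big(\sigma(\lambda\beta^{d-1})\big)=\lambda .
\end{equation}
These steps are reversible, so fixed points correspond to roots $\beta\in(0,1]$ of \eqref{scalar}. We have $\mu\le H\le\mu\bar b$ and $H\ge D$. By Lemma \ref{busy}, the left side of \eqref{scalar} is continuous and strictly increasing, tends to $0$ as $\beta\to0$, and is at least $\lambda$ at $\beta=1$. There is exactly one root.

\medskip\noindent\textbf{An iterative algorithm.} Stage $j$ consists of three steps.

\emph{Step one:} For each $\beta\in\{2^{-j},2\cdot2^{-j},\ldots,1\}$, compute $\sigma^{(j)}$ with $x=\lambda\beta^{d-1}$.

\emph{Step two:} Let $\beta_j^+$ be the smallest grid point with $\beta H(\sigma^{(j)})\ge\lambda$, or $1$ if there is none. Let $\beta_j^-$ be the largest one with $\beta[x+(H-D)(\sigma^{(j)})]\le\lambda$, or $0$ if there is none.

\emph{Step three:} With $\beta=\beta_j^-$, output $1-\beta$ for level $0$ and $\beta(\sigma_k^{(j)}-\sigma_{k+1}^{(j)})$ for level $k\ge1$.

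\medskip
The function $H$ is nondecreasing on $\mathcal S$, while $H-D=\sum_lb_l(\zeta-\sigma_{l+1})T^0$ is nonincreasing. Hence
\[
H(\sigma^{(j)})\le H(\sigma(x))\le x+(H-D)(\sigma^{(j)}),
\]
and both bounds converge to the middle term. So $\beta_j^\pm$ bracket the root of \eqref{scalar} and converge to it. The iterates are monotone in $j$ and $x$ and continuous in $x$, so the output converges to $\pi$.
\end{proof}

\section{A Finite System of Fourier Modes}

In this section, we embed $V$ in the kind of system that a supermarket model can follow.

For a finite set $\M$ of positive integers and $w\in\mathbb C^{\M}$, put $w_{-l}=\bar w_l$, $|w|=\max_l|w_l|$ and $v_w(\theta)=\sum_{l\in\pm\M}w_le^{il\theta}$. Let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi]$. A \emph{mode system} is an equation $w'=F(w)$ with
\[
F_l(w)=A_lw_l+\langle g(v_w)e^{-il\theta}\rangle,\qquad l\in\M,
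\]
where $A_l\in\mathbb C$ and $g$ is a real polynomial in one variable. It commutes with the rotations $w_l\mapsto e^{il\varphi}w_l$.

\begin{Prop}\label{modes}
Let $V$ be as in Theorem \ref{T2} and let $\eta>0$. There are a mode system, an affine map $x_0\mapsto w^0(x_0)$, a rotation-invariant polynomial map $\Pi$ with $\Pi(0)=0$, and $\eta_1>0$ with the following property. Suppose $|x_0|\le1$ and a $C^1$ curve $w$, on an interval starting at $0$, satisfies
\begin{equation}\label{approx}
|w(0)-w^0(x_0)|\le\eta_1,\qquad|w'-F(w)|\le\eta_1 .
\end{equation}
Then $|w|\le1$, and $|\Pi(w)-Y|\le\eta$ for a $C^1$ curve $Y$ that satisfies \eqref{goal} on that interval.
\end{Prop}

\begin{proof}
Decrease $\eta$ so that $x\cdot V(x)<-2\eta$ for $|x|=2$. Then a curve with $|Y'-V(Y)|\le\eta$ cannot leave the ball of radius $2$. Choose a polynomial field $\tilde V_j(x)=\sum_aV_{ja}x^a$ within $\eta/2$ of $V$ on that ball.

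\emph{Step one: a complex system.} We use a form of the classical Hamiltonian lift of a vector field, which also underlies \cite{Tao}. For $z=x+iy\in\mathbb C^p$, let
\[
\Phi_0(z)=2\sum_{j,a}V_{ja}\frac{\im(z_j^{a_j+1})}{a_j+1}\prod_{j'\ne j}\re(z_{j'}^{a_{j'}}).
\]
At $y=0$ we have $\partial\Phi_0/\partial\bar z_j=i\tilde V_j(x)$. Add a variable $z_{p+1}$ and constants $\Gamma,\Gamma'\ge1$, and put
\[
\Phi=\frac\Gamma2\sum_{j\le p}\re(z_j^2)+\im z_{p+1}\Big[\Phi_0+\frac\Gamma2\sum_{j\le p}\im(z_j^2)\Big]-4\Gamma'\re z_{p+1}.
\]
Let $c_j=-\Gamma(1+i)/2$ for $j\le p$ and $c_{p+1}=-\Gamma'(1+i)$. Consider
\begin{equation}\label{cx}
z_j'=c_jz_j+\partial\Phi/\partial\bar z_j,\qquad1\le j\le p+1,
\end{equation}
with an arbitrary additive error of size at most $1/\Gamma$, in the region
\[
\mathcal R=\{|x+y|\le2,\ |y|\le\Gamma^{-1/2},\ |z_{p+1}-(i-1)|\le\Gamma^{-2}\}.
\]
There the equations become
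\begin{align*}
z_j'&=\Gamma(1-i)y_j+i\tilde V_j(x)+O(\Gamma^{-1/2}),\qquad j\le p,\\
z_{p+1}'&=-\Gamma'(1+i)\big(z_{p+1}-(i-1)\big)+O(\Gamma),
\end{align*}
with constants independent of $\Gamma$ and $\Gamma'$. So $Y=x+y$ satisfies $Y'=\tilde V(Y)+O(\Gamma^{-1/2})$, and $y'=-\Gamma y+O(1)$. Fix $\Gamma$ large and then $\Gamma'$ large. Then $|Y'-V(Y)|\le\eta$ in $\mathcal R$, and the velocity points strictly inward on every face of $\mathcal R$.

Each term of $\Phi$ is a product of real or imaginary parts of powers of distinct variables, with an even number of imaginary parts. Hence $\Phi$ is a real linear combination of expressions
\begin{equation}\label{mono}
z^a\bar z^{a'}+\bar z^az^{a'},
\end{equation}
where the multi-indices $a,a'$ have disjoint supports and are not both zero.

\emph{Step two: the choice of $g$.} Let $K=2\deg\Phi+1\ge7$ and $\M=\{K^j:0\le j\le p+1\}$. For small $\varepsilon>0$ write $w_1=\frac12+\varepsilon z_0$ and $w_{K^j}=\varepsilon z_j$ for $j\ge1$. Then $v_w=\cos\theta+\varepsilon\tilde v$, where $\tilde v=2\re\sum_{j\ge0}z_je^{iK^j\theta}$.

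Take an expression \eqref{mono} of degree $D$ that occurs in $\Phi$. Put $q=|\sum_{j\ge1}(a_j-a'_j)K^j|\ge K$. Let $\mathsf T_q$ be the Chebyshev polynomial, so that $\mathsf T_q(\cos\theta)=\cos q\theta$. It has the antiderivative $\mathsf T_{q+1}/(2q+2)-\mathsf T_{q-1}/(2q-2)$. Integrating $D$ times in this way gives a polynomial $P$ with $P^{(D)}=\mathsf T_q$. For $s\le D$, all frequencies of $P^{(s)}(\cos\theta)$ lie within $D-s$ of $\pm q$. Now expand
\[
\langle P(v_w)\rangle=\sum_s\frac{\varepsilon^s}{s!}\big\langle P^{(s)}(\cos\theta)\,\tilde v^{\,s}\big\rangle .
\]
The frequencies of $\tilde v^{\,s}$ are $\sum_{j\ge0}n_jK^j$ with $\sum|n_j|\le s$. Let $s\le D$. Since $K>2D$, such a frequency lies within $D-s$ of $\pm q$ only if $(n_j)_{j\ge1}=\pm(a-a')$. By disjointness of supports this requires $s=D$ and uses all $D$ factors. Therefore
\[
\langle P(v_w)\rangle=\frac{\varepsilon^D}{2\,a!\,a'!}\big(z^a\bar z^{a'}+\bar z^az^{a'}\big)+\varepsilon^{D+1}\cdot(\text{a polynomial in }z,\bar z,\varepsilon).
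\]
A linear combination of such polynomials, with coefficients depending on $\varepsilon$, gives a real polynomial $\mathcal G$ with
\[
\langle\mathcal G(v_w)\rangle=\varepsilon^2\Phi+\varepsilon^3\cdot(\text{a polynomial in }z,\bar z,\varepsilon).
\]
Set $g(v)=\mathcal G'(v)-v^3$, $A_1=3/4$ and $A_{K^j}=c_j+3/2$ for $j\ge1$. We have $\langle\mathcal G'(v_w)e^{-il\theta}\rangle=\partial\langle\mathcal G(v_w)\rangle/\partial\bar w_l$. Up to $O(\varepsilon^2)$, the term $-v^3$ contributes $-\frac38-\frac32\varepsilon z_0-\frac34\varepsilon\bar z_0$ to mode $1$ and $-\frac32\varepsilon z_j$ to mode $K^j$. So for bounded $z$,
\begin{equation}\label{Fexp}
F_1=-\tfrac32\varepsilon\re z_0+O(\varepsilon^2),\qquad F_{K^j}=\varepsilon\big(c_jz_j+\partial\Phi/\partial\bar z_j\big)+O(\varepsilon^2).
\end{equation}

\emph{Step three: removing the rotation.} Let $w^0(x_0)$ correspond to $z_0=0$, $(z_1,\ldots,z_p)=x_0$ and $z_{p+1}=i-1$. Let $\eta_1=\varepsilon^2$. Write a curve satisfying \eqref{approx} as
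\[
w_1=e^{i\varphi}(\tfrac12+\varepsilon z_0),\quad z_0\in\mathbb R,\qquad w_{K^j}=\varepsilon e^{iK^j\varphi}z_j\quad(j\ge1).
\]
Initially the $z_j$ are within $O(\varepsilon)$ of the values just listed. While $|z_0|\le1$ and $(z_j)_{j\ge1}\in\mathcal R$, equation \eqref{Fexp} gives $\varphi'=O(\varepsilon^2)$, $z_0'=-\frac32z_0+O(\varepsilon)$, and \eqref{cx} with error $O(\varepsilon)$. For small $\varepsilon$ these conditions therefore persist, and $|w|\le1$. Finally, put
\[
\Pi_j(w)=\varepsilon^{-1}(\re+\im)\big[w_{K^j}(2\bar w_1)^{K^j}\big],\qquad 1\le j\le p.
\]
This map is rotation invariant, and $\Pi_j(w)=(1+2\varepsilon z_0)^{K^j}Y_j=Y_j+O(\varepsilon)$.
\end{proof}

\section{A Supermarket Model That Follows a Mode System}

In this section, we fix $\rho\in(0,1)$ and the objects of Proposition \ref{modes}. We build a model with $d=2$ whose idle fraction produces a curve satisfying \eqref{approx}.

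\subsection{The model and a test server}

Put $\omega_l=2\pi l$, $R=2|\M|+2$ and $C_g=1+R\max_{|v|\le R}|g(v)|$. Choose $\Lambda\ge C_g$ so that
\begin{equation}\label{Lam}
(C_g/\Lambda)\max_{|v|\le R+2}|g'(v)|\le\eta_1/2 .
\end{equation}
Let $\chi_l=A_l+\Lambda+\omega_l^2$ and $\chi_{-l}=\bar\chi_l$ for $l\in\M$. Choose
\[
\kappa>\Lambda+\max_{|v|\le R}|g'(v)|+\sum_{l\in\pm\M}|\chi_l|.
\]
Then $\chi(s)=1+\kappa^{-1}\sum_{l\in\pm\M}\chi_le^{i\omega_ls}$ is a positive probability density on $[1,2]$. Define
\[
f(v)=(\kappa-\Lambda)v+g(v)+c_f\qquad(|v|\le R),
\]
with $c_f$ chosen so that $f(-R)=0$, and extend $f$ continuously by constants. It is nondecreasing, bounded and Lipschitz. Also fix $\vartheta\in(0,1/4)$ with $1+3\vartheta<1/\rho$.

For a large integer $n$, let
\[
\lambda=n^4,\quad\delta=\frac1n,\quad h=\frac\delta{2\lambda}=\frac1{2n^5},\quad\gamma=\frac{n^5}{1-1/(2\lambda)},\quad k_0=\lceil(1+\vartheta)\lambda\rceil .
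\]

\emph{Service times.} A service consists of exponential stages of rate $\gamma$. With probability $1-\kappa h$ it is \emph{short} and has $n^5$ stages. Otherwise it is \emph{long} and has $\lceil\gamma U\rceil$ stages, where $U$ has density $\chi$. This is a PH law $G=(1-\kappa h)G_0+\kappa hG_1$. Its phase is the number $J\le3\gamma$ of remaining stages. We write $\bar G$ and $\bar G_0$ for the tails.

\emph{Batch sizes.} Give each $k\ge1$ the mass
\[
\delta^2\Big[f\Big(\frac{k+1-\lambda}{2\lambda\delta}\Big)-f\Big(\frac{k-\lambda}{2\lambda\delta}\Big)\Big].
\]
Place the remaining mass $1-\delta^2f(R)$ on two integers $M,M+1$ so that the load is exactly $\rho$. Then $M\sim\lambda/\rho$. For large $n$ we have $B\ge\lambda/2$, $M\ge k_0+\vartheta\lambda$, and
\begin{equation}\label{batch}
\Prb(B<k)=\delta^2f\Big(\frac{k-\lambda}{2\lambda\delta}\Big),\qquad k\le M .
\end{equation}
The coefficients of variation of the service time and of $B$ tend to zero as $n\to\infty$.

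\emph{Initial states.} Let $\nu=(1/\mu+1/(2\lambda))^{-1}=1+O(h)$. Given $|x_0|\le1$, write $w^0=w^0(x_0)$. Prescribe a past rate $a$ of service starts by
\[
y(t)=v_{w^0}(2\pi t)\quad(t\le0),\qquad a(t)=\nu+\delta y'(t)\quad(t<0).
\]
The function $y$ is extended to $t>0$ below. For $\theta\le t$ define
\begin{equation}\label{rq}
r(\theta,t)=\big[\theta+1-t+\delta(y(\theta)-y(t-1))\big]1_{\{t\le\theta+1\}},\qquad q(\theta,t)=2\int_\theta^tr(\theta,s)\,ds .
\end{equation}
For a service begun at $\theta$, these will approximate the fraction of older services and the queue length divided by $\lambda$.

At time $0$, let a server be in a service begun at $\theta<0$ with density $a(\theta)\bar G(-\theta)$. The type and stage have their conditional law given that age. If the service is short and $\theta\ge-1-\delta$, the queue length is $1+\lfloor\lambda q(\theta,0)+U'\rfloor$, with $U'$ independent and uniform on $[0,1]$. Other busy servers have one customer. With the remaining probability the server is idle; we check below that this probability is positive. The law of queue length and phase is $\iota(x_0)$. It is continuous in $x_0$. Since $q\le1+O(\delta)$, it is supported on levels at most $k_0$.

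\emph{The test server.} Let $u(t)$ be a right-continuous path in $\mathcal P$. The test server starts as just described and then evolves with generator $\mathsf Q(u(t))$. Write $Q$ for its queue length and $\tilde u(t)$ for its law. Call the path \emph{consistent} on $[0,t_1)$ if $\|u(t)-\tilde u(t)\|\le n^{-10}$ there. This notion covers both the mean-field solutions and the finite system.

\begin{Prop}\label{red}
Let $n$ be large, let $|x_0|\le1$, and let $u$ be consistent on $[0,t_1)$, where $t_1\le\infty$. Then $\lambda_k(u(t))\le n^3$ for $k\ge k_0$ and $t<t_1$. Moreover, there is a $C^1$ curve $w$ on $\{\tau\ge0:\tau/h+3<t_1\}$ that satisfies \eqref{approx} and
\begin{equation}\label{obs}
\frac{2\lambda}{i\omega_l\delta}\hat u_l(t)=e^{i\omega_lt}w_l(ht)+o(1),\qquad l\in\M .
\end{equation}
\end{Prop}

The proof occupies the rest of the section. All estimates refer to $n\to\infty$ and are uniform in $x_0$, in the path and in time. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$.

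\subsection{A renewal equation}

For $t\ge0$, let $I(t)=\tilde u_0(t)$, and let $\psi(t)$ be the rate of completions that leave the test server nonempty. Both are continuous. Services start at rate $a=\psi+\lambda_0(u)I$, and we extend $y$ continuously by $a=\nu+\delta y'$. Since service durations are independent of the past,
\[
1-I(t)=\int_0^\infty a(t-s)\bar G(s)\,ds=\nu/\mu+\delta(y-G*y)(t).
\]
For $t<0$ we take this as the definition of $I$, and put $\psi=0$. Let $\xi=(a-2\lambda I)/\delta^2$. Since $1-\nu/\mu=\nu/(2\lambda)$, the identity becomes
\begin{equation}\label{ren0}
y+y'/(2\lambda)-G*y=h\xi .
\end{equation}
Let $\mathcal E$ be the exponential law of rate $2\lambda$, and put $P_j=\mathcal E*G_j$ for $j=0,1$. Convolving \eqref{ren0} with $\mathcal E$ gives the exact equation
\begin{equation}\label{ren}
y-P_0*y=h\Theta,\qquad\Theta=\kappa(P_1*y-P_0*y)+\mathcal E*\xi .
\end{equation}

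A variable $S$ with law $P_0$ has mean $1$, variance $2h(1+o(1))$, and $\E|S-1|^3=o(h)$. Define
\[
\bar y(t)=\E\int_{t-S}^ty(s)\,ds,\qquad v=y-\bar y .
\]
Then
\begin{equation}\label{renv}
\bar y'=h\Theta,\qquad v-P_0*v=h\Theta_1,\qquad\Theta_1(t)=\Theta(t)-\E\int_{t-S}^t\Theta(s)\,ds .
\end{equation}

We argue by continuation. For a constant $L$ to be chosen, consider the bounds
\begin{equation}\label{H}
|2\lambda I-\nu|\le L\delta,\qquad\psi\le(f(R)+1)\delta^2,\qquad|v|\le R .
\end{equation}
On $t<0$ the function $y$ is a trigonometric polynomial of period $1$ and mean zero. Since $G_0$ has mean $1-1/(2\lambda)$ and variance $O(h)$, Taylor's formula in \eqref{ren0} gives $\xi=O(1)$ there. Thus $2\lambda I=\nu+\delta y'+O(\delta^2)$ on $t<0$, which shows that $I(0)>0$. Also $\bar y=o(1)$ and $|y|\le R-2$ there. So \eqref{H} holds on $t<0$, with a margin, once $L$ exceeds the largest possible past value of $|y'|$ by $1$.

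Let $t^*$ be the largest $t\le t_1$ such that \eqref{H} holds on $(-\infty,t)$. Until the end of the continuation argument we consider only times $t\le t^*$ with $t<t_1$. We shall show that all three bounds are strict at these times. By continuity this forces $t^*=t_1$.

For $0\le t<t^*$, consistency gives $\lambda_0(u)=\lambda(2-I+O(n^{-10}))$. Since $I=O(1/\lambda)$,
\begin{equation}\label{xi}
\xi=\psi/\delta^2+o(1).
\end{equation}
Thus on $(-\infty,t^*)$ we have $|\xi|\le C_0$, with $C_0$ independent of $L$, and $|y'|\le L+1$. Constants in $O(\cdot)$ may depend on $L$.

\begin{Lem}\label{reg}
We have $\bar y'=O(h)$, $y(t)-y(t-1)=O(\delta^2)$ and $\int_{t-1}^tv=O(h)$. For a suitable $L$, the first bound in \eqref{H} is strict.
\end{Lem}

\begin{proof}
Since $y$ is Lipschitz, $\Theta=O(1)$, and so $\bar y'=O(h)$. By \eqref{ren}, $y(t)-y(t-1)=O(h+\E|S-1|)=O(\delta^2)$. Since $\E S=1$,
\[
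\bar y(t)-\int_{t-1}^ty=\E\int_{t-S}^{t-1}\big(y(s)-y(t-1)\big)ds=O(h),
\]
which gives the third assertion.

Next, $\Theta=\kappa(P_1*v-P_0*v)+\mathcal E*\xi+O(h)$, so $|\Theta|\le2\kappa R+C_0+1$. Hence $\Xi=\Theta_1+P_0*v$ is bounded independently of $L$. The Lipschitz constant of $h\Xi$ is $O(h\lambda)=o(1)$, because $|(\mathcal E*\xi)'|\le4\lambda C_0$. Iterating $v=(1-h)P_0*v+h\Xi$ gives
\[
v=h\Xi+h\sum_{j\ge1}(1-h)^jP_0^{*j}*\Xi .
\]
The total variation of the density of $P_0^{*j}$ is at most that of the Erlang density with $jn^5$ stages. The latter is twice its maximum, hence at most an absolute constant times $(jh)^{-1/2}$. Moreover $h^{1/2}\sum_{j\ge1}(1-h)^jj^{-1/2}\le2$. It follows that $|y'|\le C_1$ almost everywhere, with $C_1$ independent of $L$. Therefore $|2\lambda I-\nu|\le C_1\delta+C_0\delta^2$, and any $L\ge C_1+1$ will do.
\end{proof}

\subsection{Queue lengths}

Call the test server \emph{regular} at time $t\ge0$ if it is in a short service begun at a time $\theta\ge t-1-\delta$, and this service began either before time $0$ or from the idle state.

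\begin{Lem}\label{rank}
The test server is regular with probability $1-O(\delta^2)$. The probability that it is regular and $|Q/\lambda-q(\theta,t)|>n^{-5/4}$ is negligible.
\end{Lem}

\begin{proof}
The start time of a regular server has density $(1-\kappa h)(a-\psi)(\theta)\bar G_0(t-\theta)$ on $[t-1-\delta,t]$. The factor in front of $\bar G_0$ is $1+\delta y'(\theta)+O(\delta^2)$, and $\int_0^\infty|\bar G_0(s)-1_{\{s<1\}}|\,ds=O(\delta^2)$. So
\begin{equation}\label{older}
\Prb(\text{regular at $t$, with start time before }\theta)=r(\theta,t)+O(\delta^2).
\end{equation}
Taking $\theta=t$ and using Lemma \ref{reg} proves the first assertion.

Differentiating \eqref{rq} gives $\partial_\theta q=-2(\theta+1-t)_++O(\delta)$. Put $\beta=n^{4/3}$, so that $1/\beta\le\delta$. For $t-1-\delta\le\theta<\theta'\le t$ and suitable constants $C,C'$,
\begin{equation}\label{order}
\begin{split}
q(\theta',t)-q(\theta,t)+\frac{\theta'-\theta}\beta&\le\int_{t-\theta'}^{t-\theta}\big(C\delta-2(1-s)_+\big)ds\\
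&\le C'\delta^2\,1_{\{t-\theta'\ge1-C'\delta\}} .
\end{split}
\end{equation}
For the second inequality, note that the integral is convex in its upper limit. It is therefore at most $\max\{0,\,C\delta(z+\delta)-z_+^2\}$, where $z=1-(t-\theta')$.

Fix a sign $\varsigma=\pm1$ and define
\[
\phi=\exp\big\{\varsigma\beta(Q/\lambda-q(\theta,t))-(t-\theta)\big\},\qquad\mathcal V(t)=\E[\phi;\text{ regular}].
\]
Then $\mathcal V(0)\le2$. Servers become regular at rate at most $2$, with $\phi\le2$. Ceasing to be regular only lowers $\mathcal V$. While the server is regular, $\phi$ has drift
\[
\phi\,\big\{\varsigma\beta\,[\lambda_Q(u)/\lambda-2r(\theta,t)]-1+O(\beta^2/\lambda)\big\}.
\]
Let $(Q',\theta',\phi')$ belong to an independent copy of the test server, with expectation $\E'$. Since $d=2$, we have $\lambda_Q/\lambda=s_Q+s_{Q+1}=\E'[1+\sgn(Q'-Q)]+O(n^{-10})$. With \eqref{older} this gives
\[
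\lambda_Q/\lambda-2r(\theta,t)=\E'[\mathsf D;\text{ copy regular}]+O(\delta^2),\quad\mathsf D=\sgn(Q'-Q)-\sgn(\theta-\theta').
\]
The variable $\mathsf D$ changes sign when the copies are exchanged. Since $\beta\delta^2$ and $\beta^2/\lambda$ tend to zero,
\begin{equation}\label{dV}
\frac{d\mathcal V}{dt}\le4-(1-o(1))\mathcal V+\beta\,\E\big[\varsigma(\phi-\phi')\mathsf D;\text{ both regular},\ \theta<\theta'\big].
\end{equation}
This symmetrization is a form of the contraction property of rank-based dynamics; compare \cite{JR}.

On $\{\theta<\theta'\}$ we have $0\le\mathsf D\le2$, and $\mathsf D>0$ only if $Q'\ge Q$. In that case $\varsigma(\log\phi-\log\phi')$ is at most $\beta$ times the left side of \eqref{order}. So the integrand in \eqref{dV} is positive only if both ages exceed $1-C'\delta$, and then it is $O(\beta\delta^2)(\phi+\phi')$. A copy is regular with such an age with probability $O(\delta)$. By independence, the last term of \eqref{dV} is at most $O(\beta^2\delta^3)\mathcal V=o(1)\mathcal V$. Hence $\mathcal V\le8$ for both signs. Markov's inequality bounds the probability in the lemma by $16\exp(2-n^{1/12})$.
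\end{proof}

Since $q\le1+O(\delta)$, Lemma \ref{rank} gives $\Prb(Q\ge k_0)=O(\delta^2)$. By consistency,
\begin{equation}\label{high}
\lambda_k(u(t))=O(\lambda\delta^2)\le n^3,\qquad k\ge k_0 .
\end{equation}
Put $c_0=\vartheta\lambda/(6\gamma)$, $Z=Q-k_0+c_0J$ and $\Psi=e^Z1_{\{Q>k_0\}}$. While $Q>k_0$, an arrival raises $Z$ by $1$. The end of a stage either lowers $Z$ by at least $c_0$ or brings $Q$ down to at most $k_0$, because $B\ge\lambda/2$ and $c_0J\le\vartheta\lambda/2$. On entry from level $k_0$ we have $Z\le1+\vartheta\lambda/2$. Since $\gamma(1-e^{-c_0})\ge\vartheta n^4/12$, \eqref{high} gives
\begin{equation}\label{lyap}
\mathsf Q(u(t))\Psi\le-\Psi+6\lambda e^{\vartheta\lambda/2}.
\end{equation}
Initially $\Psi=0$, so $\E\Psi\le6\lambda e^{\vartheta\lambda/2}$. As $M\ge k_0+\vartheta\lambda$, the probability $\Prb(Q>M)$ is negligible.

\begin{Lem}\label{carry}
For $t\ge0$ we have $\psi(t)=\delta^2\big(f(v(t))+o(1)\big)$. In particular, the second bound in \eqref{H} is strict.
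\end{Lem}

\begin{proof}
The completion rate in any state is at most $\gamma$. So we may discard the event $\{Q>M\}$ and the exceptional event of Lemma \ref{rank}. By a Chernoff bound, short services whose length differs from $1$ by more than $\delta$ end at a negligible rate.

The remaining completions by irregular servers come from long services and from services counted by $\psi$ when they began. Their total rate is $O(\delta^2)$, so by \eqref{batch} they contribute $O(\delta^4)$ to $\psi(t)$.

Regular servers with age within $\delta$ of $1$ complete at rate $1+O(\delta)$. For them, \eqref{rq} and Lemma \ref{reg} give
\[
q(\theta,t)=1+2\delta\Big(y(\theta)-\int_{\theta-1}^\theta y\Big)+O(\delta^2)=1+2\delta v(t)+O(\delta^2).
\]
Hence $(Q-\lambda)/(2\lambda\delta)=v(t)+O(n^{-1/4})$, and \eqref{batch} completes the proof.
\end{proof}

\subsection{The slow modes}

For $l\in\pm\M$, and also for $l=0$ in the case of $g_l$, define
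\[
W_l(t)=\E\Big[e^{-i\omega_lS}\int_{t-S}^tv(s)e^{-i\omega_ls}ds\Big],\qquad g_l(t)=\int_{t-1}^tg(v(s))e^{-i\omega_ls}ds .
\]
Sums over $l$ below run over $\pm\M$, and $A_{-l}=\bar A_l$. We have $W_l(t)=\int_{t-1}^tv(s)e^{-i\omega_ls}ds+o(1)$ and $\E e^{-i\omega_lS}=1-h\omega_l^2+o(h)$. Differentiating and using \eqref{renv} gives
\begin{equation}\label{dW}
W_l'(t)=he^{-i\omega_lt}\big[-\omega_l^2v(t)+\Theta_1(t)+o(1)\big]=O(h).
\end{equation}

By Lemma \ref{reg}, $v$ is uniformly Lipschitz. Up to $o(1)$ it is periodic over bounded intervals and has mean zero over a period. The law $P_0$ converges to the point mass at $1$, and $P_1$ to the law with density $\chi$, both with first moments. Thus
\[
P_0*v=v+o(1),\qquad\kappa P_1*v=\sum_l\chi_lW_le^{i\omega_lt}+o(1).
\]
For $t\ge1$, \eqref{xi} and Lemma \ref{carry} give $\mathcal E*\xi=f(v)+o(1)$. By the definition of $f$,
\[
\Theta=-\Lambda v+\sum_l\chi_lW_le^{i\omega_lt}+g(v)+c_f+o(1),\qquad t\ge1 .
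\]
Subtracting the average in \eqref{renv} yields
\begin{equation}\label{Th1}
\Theta_1=-\Lambda v+\sum_l\chi_lW_le^{i\omega_lt}+g(v)-g_0+o(1),\qquad t\ge2 .
\end{equation}
Over one period, $W$ and $g_0$ vary by $o(1)$. Integrating \eqref{dW} and recalling that $\chi_l=A_l+\Lambda+\omega_l^2$, we obtain
\begin{equation}\label{inc}
W_l(t)-W_l(t-1)=h\big[A_lW_l(t)+g_l(t)+o(1)\big],\qquad t\ge3 .
\end{equation}

It remains to control the other modes. Put $v^\parallel=\sum_lW_le^{i\omega_lt}$ and $v^\perp=v-v^\parallel$. For $t\ge3$, \eqref{dW} and \eqref{inc} give
\begin{align*}
v^\parallel-P_0*v^\parallel&=\sum_le^{i\omega_lt}\Big\{(1-\E e^{-i\omega_lS})W_l(t)+\E\big[e^{-i\omega_lS}(W_l(t)-W_l(t-S))\big]\Big\}\\
&=h\sum_le^{i\omega_lt}\big[(\omega_l^2+A_l)W_l+g_l\big]+o(h).
\end{align*}
Subtracting this from \eqref{renv} and using \eqref{Th1} leaves
\[
(1+\Lambda h)v^\perp=P_0*v^\perp+h\Big[g(v)-g_0-\sum_lg_le^{i\omega_lt}+o(1)\Big],\qquad t\ge3 .
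\]
The bracket is at most $C_g$ in absolute value. For $t\le3$, the prescribed past and near-periodicity give $W=w^0+o(1)$ and $v^\perp=o(1)$. If the supremum of $|v^\perp|$ up to a given time exceeds its supremum up to time $3$, it is attained at some $t\ge3$. There the last equation gives $(1+\Lambda h)|v^\perp|\le|v^\perp|+hC_g$. So at all times
\begin{equation}\label{perp}
|v^\perp|\le C_g/\Lambda\le1 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{red}]
Define $w(\tau)=\int_{\tau/h+2}^{\tau/h+3}W(s)\,ds$ whenever the upper limit is one of the times under consideration. Then $w(0)=w^0+o(1)$. For $s\in[t-1,t]$ we have $v(s)=v_{W(t)}(2\pi s)+v^\perp(s)+o(1)$. So \eqref{inc}, \eqref{perp} and \eqref{Lam} give $|w'-F(w)|\le\eta_1/2+o(1)$, and \eqref{approx} holds.

By Proposition \ref{modes}, $|w|\le1$. Hence $|W|\le1+o(1)$ and $|v|\le2|\M|+1+o(1)<R$. All three bounds in \eqref{H} are now strict, so $t^*=t_1$. The bound on the arrival rates is \eqref{high}.

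Finally, $2\lambda u_0=2\lambda I+O(\lambda n^{-10})=\nu+\delta y'+O(\delta^2)$. Integration by parts and Lemma \ref{reg} give
\[
\int_0^1y'(t+s)e^{-i\omega_ls}ds=i\omega_le^{i\omega_lt}W_l(t)+o(1),
\]
which proves \eqref{obs}.
\end{proof}

\section{Long-Run Behavior}

In this section, we prove Theorem \ref{T2} and construct the two examples of Corollary \ref{C}.

\subsection{The mean-field equations}

We may assume that $\eta<1$ and that $x\cdot V(x)<-2\eta$ for $|x|=2$. Apply Proposition \ref{modes} with a smaller tolerance $\eta'$, and build the model of Section 5. Let $\Pi_0$ be $\Pi$ composed with the scaling on the left of \eqref{obs}, and put $\tau_0=\sqrt{\eta'}$.

For a consistent path and large $n$, Proposition \ref{red} and rotation invariance show that the integrand of \eqref{read} is within $2\eta'$ of $Y(s)$. Therefore
\[
X(\tau)=Y(\tau)+O(\sqrt{\eta'}),\qquad X'(\tau)=\frac{Y(\tau+\tau_0)-Y(\tau)}{\tau_0}+O(\sqrt{\eta'}),
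\]
with constants depending only on $V$. Since $V$ is uniformly continuous on bounded sets, the first and third bounds in \eqref{goal} hold for small $\eta'$. They imply the second. So \eqref{goal} holds whenever $(\tau+\tau_0)/h+3<t_1$.

Fix such an $n$ and put $r_0=n^{-10}/2$. Let $u$ solve \eqref{mf0}--\eqref{mfk} with $\|u(0)-\iota(x_0)\|<r_0$. Both $u$ and $\tilde u$ solve the linear forward equation with generator $\mathsf Q(u(t))$. Markov kernels do not increase $\ell^1$ distance, so $u$ is consistent on $[0,\infty)$. This proves Theorem \ref{T2}(a).

\subsection{The system with $N$ servers}

Constants may now depend on the fixed model. The initial states in part (b) exist because $\iota(x_0)$ is supported on finitely many states, all of level at most $k_0\le2\lambda$.

Drive the test server pathwise by $u^N$, and write $\mathsf P(s,t)$ for its transition kernels. Put $\Delta=u^N-\tilde u$, and let $t_1$ be the first time at which $\|\Delta\|\ge2r_0$. By Section 6.1 it suffices to show that $t_1$ is exponentially large except with exponentially small probability. We need three estimates.

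\emph{Tightness.} Give each server independent Poisson clocks: one of rate $\gamma$ for stages, and one of rate $2\lambda$, with uniform marks in $[0,2\lambda]$, for potential arrivals. A potential arrival at level $k$ is accepted if its mark is at most $\lambda_k(u^N)$. This constructs the $N$-server system.

Attach to each server a walk started and reflected at $0$. It rises by $1$ at potential arrivals with mark at most $n^3$, and falls by $c_0$ at each ring of the stage clock. These walks are independent, and their drift $n^3-\vartheta\lambda/6$ is negative. By \eqref{high} and the properties of $Z$ listed after it, each queue is at most $3\lambda$ plus its walk up to and including time $t_1$.

The maximum of a walk over a window of fixed length is tight, uniformly in the position of the window. Hoeffding's inequality therefore gives the following. For every window length and every $\epsilon>0$ there is $K$ such that, in any one window and up to time $t_1$, the fraction $s^N_K$ of queues of length at least $K$ stays below $\epsilon$, except with probability exponentially small in $N$.

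\emph{Forgetting.} We use the following theorem of Hairer and Mattingly \cite[Theorem 1.3]{HM}. Suppose a Markov kernel satisfies $\mathsf P\Psi\le\gamma_1\Psi+C$, with $\Psi\ge0$ and $\gamma_1\in(0,1)$. Suppose also that $\mathsf P(z,\cdot)\ge\alpha_1\nu_1(\cdot)$ on $\{\Psi\le R_1\}$, for a probability measure $\nu_1$, some $\alpha_1\in(0,1)$ and some $R_1>2C/(1-\gamma_1)$. Then $\mathsf P$ strictly contracts the distance $\int(1+\beta_1\Psi)\,d|\mu_1-\mu_2|$ between probability measures. The weight $\beta_1>0$ and the contraction factor depend only on $\gamma_1,C,\alpha_1,R_1$.

By \eqref{lyap}, the kernels $\mathsf P(s,s+1)$ with $s+1\le t_1$ satisfy the first condition with common constants. They also satisfy the second, with $\nu_1$ the point mass at the idle state. Indeed, sublevel sets of $\Psi$ are finite, and with probability bounded below there is no potential arrival while enough stages end to empty the queue.

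Choose $K_1$ so that the test server has level at least $K_1$ with probability at most $r_0/20$, and so that tightness applies at single times with $\epsilon=r_0/20$. Then choose an integer $t_0$ so that any two starting states below level $K_1$ lead to laws within $r_0/4$ after time $t_0$. If $s+t_0\le t_1$ and $s^N_{K_1}(s)\le r_0/20$, it follows that
\begin{equation}\label{forget}
\|\Delta(s)\mathsf P(s,s+t_0)\|\le r_0/4+r_0/5<r_0/2 .
\end{equation}

\emph{Fluctuations.} The process $\mathsf M(t)=u^N(t)-\int_0^tu^N\mathsf Q(u^N)\,ds$ is a martingale. Let $C_2=2(2\lambda+\gamma)$, which bounds the norm of $\mathsf Q$. Variation of constants gives, for $s\le t\le s+t_0$,
\begin{equation}\label{duh}
\|\Delta(t)-\Delta(s)\mathsf P(s,t)\|\le(1+C_2t_0)\sup_{s\le s'\le t}\|\mathsf M(s')-\mathsf M(s)\| .
\end{equation}
Levels above $K$ contribute at most $(2+C_2t_0)\sup_{[s,t]}s_K^N$ to the last supremum, since queues rise one level at a time. Tightness makes this contribution as small as we wish by a choice of $K$. The finitely many other coordinates are martingales with jumps at most $1/N$ and jump rate $O(N)$. By the exponential martingale inequality, their increments over the window exceed a fixed bound with exponentially small probability. So, up to time $t_1$, the right side of \eqref{duh} is at most $r_0/2$, except with probability exponentially small in $N$, uniformly in $s$.

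Now suppose that $s=jt_0<t_1$, that $\|\Delta(s)\|<r_0$, and that no exceptional event occurs in $[s,s+t_0]$. By \eqref{duh}, $\|\Delta\|<3r_0/2$ up to time $\min(t_1,s+t_0)$. Hence $t_1>s+t_0$. Then \eqref{forget} and \eqref{duh} give $\|\Delta(s+t_0)\|<r_0$. Induction and a union bound over $e^{c'N}$ windows, with $c'>0$ small, prove Theorem \ref{T2}(b). \qed

\subsection{Two examples}

\begin{proof}[Proof of Corollary \ref{C}]
(i) Take $p=1$ and a smooth $V$, pointing inward at $\pm2$, with $K$ hyperbolic sinks in $(0,1)$. For small $\eta$, the sinks have disjoint closed neighborhoods in $(0,1)$ that no curve satisfying \eqref{goal} can leave. Take the open balls of radius $r_0$ around the images of the sinks under $\iota$. The value $X(\tau)$ is a Lipschitz function of the state $u(\tau/h)$. It vanishes at $\pi$, because a constant idle fraction has $\hat u_l=0$. This separates the orbits from each other and from $\pi$.

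In the finite system, $X(ht)$ is a function of the path after time $t$. Started near the $j$th sink, it lies in the $j$th neighborhood with probability at least $1-e^{-cN}$ for $t\le e^{cN}$. The Markov property gives the bound on total variation distance at time $t$.

(ii) Take $p=4$, with coordinates $(\varrho\cos\varphi,\varrho\sin\varphi,x_3,x_4)$, and let $\mathsf H(x)=\frac13\cos4\pi x$. On the set where $|\varrho-\frac12|\le\frac1{10}$ and $|x_3|,|x_4|\le\frac12$, define $V$ by
\begin{gather*}
\varrho'=\tfrac12-\varrho,\qquad\varphi'=1,\\
x_4'=\Gamma(\sin\varphi)_+\big(\mathsf H(x_3)-x_4\big),\qquad x_3'=\Gamma(-\sin\varphi)_+(x_4-x_3).
\end{gather*}
Extend $V$ continuously so that it points inward on $|x|=2$. During the first half of a turn, $x_4$ approaches $\mathsf H(x_3)$. During the second half, $x_3$ approaches $x_4$.

Start the mean-field equations at $\iota(\frac12,0,s,0)$ with $|s|\le\frac13$. Choose $\Gamma$ large and then $\eta$ small. The readout then stays in the set above and has $\varphi'\ge\frac12$. Let $z_0$ be the initial value of $X_3$, and for $j\ge1$ let $z_j$ be its value when $\varphi=2\pi j$. Each $z_j$ is continuous in $s$, and $|z_{j+1}-\mathsf H(z_j)|\le\frac1{20}$.

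Suppose that $z_j$ takes every value in $[-\frac14,\frac14]$ on a closed interval of parameters $s$; this holds for $j=0$. For either sign, there is a closed subinterval that $z_j$ maps onto $\pm[\frac1{100},\frac14]$. Since $\mathsf H(\pm\frac1{100})>0.33$ and $\mathsf H(\pm\frac14)=-\frac13$, the function $z_{j+1}$ takes every value in $[-\frac14,\frac14]$ on this subinterval. Any sequence of signs thus gives nested nonempty closed intervals. A point of their intersection gives the required solution.
\end{proof}

\end{document}
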